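# Low-Rank Completion of Positive Semidefinite Toeplitz Matrices without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We remove the incoherence assumption from the completion of low-rank Toeplitz matrices. Every $n\times n$ positive semidefinite Toeplitz matrix of rank $r\le n/4$ is recovered by trace minimization from $O(r\log n)$ uniformly random entries, however close together its frequencies are. This order is optimal for failure probability $1/n$. With $O(r\log^5 n)$ entries, one sample recovers all such matrices of rank $r\le n/\log^3 n$ at once. After a fixed diagonal scaling, the same sample recovers every sum of $r$ sinusoids with complex amplitudes. The optimal bound comes from a dual certificate whose rejected parts are corrected in longer rounds that share the same samples.

## 1 Introduction

Covariance estimation, direction finding and line spectral estimation all lead to low-rank matrices that are Toeplitz, meaning that $M_{ij}=f_{i-j}$ depends only on the *lag* $i-j$. By Carathéodory's theorem, such a matrix is positive semidefinite of rank $r<n$ exactly when

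$$f_k=\sum_{a=1}^r c_a e^{\mathrm i k\theta_a} \tag{1.1}$$

with distinct frequencies $\theta_a\in[0,2\pi)$ and amplitudes $c_a>0$. There are only $2r$ parameters, so one hopes to complete $M$ from a number of random entries nearly linear in $r$.

For unstructured matrices the corresponding question is now settled. Candès and Recht [1] proved that nuclear norm minimization completes incoherent matrices. Their bound was improved in [2], and then by Gross [3] and Recht [4], who built the dual certificate iteratively. Narasimhan [5] proposed rejecting large columns during this iteration, and conjectured that an extension of the idea would give a single logarithm for positive semidefinite matrices. After further progress [6, 7], the optimal bound $O(\mu_0rn\log n)$ was proved by Hariri [8] and by Yan et al. [9]. All of these bounds depend on the following quantity.

**Definition 1.1.** (Leverage) Let $P_U$ and $P_V$ be the projections onto the column and row spaces of $M$. The leverage of $M$ is
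$$\ell(M)=\max_i\max\{\|P_Ue_i\|^2,\|P_Ve_i\|^2\}.$$
Its coherence is $\mu_0=n\ell(M)/r$.

Toeplitz matrices need not be incoherent. When the frequencies merge, the column space approaches a modulated space of polynomials, whose coherence has order $r$ for $r\le\sqrt n$.

Existing guarantees for random entries avoid this case. Candès, Romberg and Tao [10] use $O(r\log n)$ samples when the frequencies lie on a grid of spacing $2\pi/n$. Tang, Bhaskar, Shah and Recht [11] allow frequencies off the grid, but require separation of order $1/n$ and random phases. Poon, Keriven and Peyré [12] remove the assumption on phases and keep the separation. Chen and Chi [13] use $O(\mu r\log^4n)$ samples, with an incoherence parameter $\mu$ that diverges as two frequencies merge.

Without separation, nearly linear bounds are known for dense random measurements [14, 15]. If the locations can be chosen, the first $r+1$ lags determine a positive semidefinite $M$, and noise-tolerant methods use about $r^2$ or more samples [16, 17]. Xu et al. [18] showed that the Hankel nuclear norm can resolve close frequencies from entries. To our knowledge, no bound nearly linear in $r$ was known for randomly located entries and arbitrary frequencies.

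We observe $M$ at independent, identically distributed lags $k_1,\dots,k_m$, and assume only that

$$\mathbb P[k_1=k]\ge \frac1{2n}\qquad\text{for every } |k|\le n/2. \tag{1.2}$$

This holds when an entry of $M$ is drawn uniformly, and also when a lag is drawn uniformly. Our first main result is the following.

**Theorem 1.2.** *Let $M$ be any $n\times n$ positive semidefinite Toeplitz matrix of rank $r$, with $1\le r\le n/4$, and let $0<\delta<1$. If*
$$m\ge Cr\log(n/\delta),$$
*then with probability at least $1-\delta$ the matrix $M$ is the unique solution of*

$$\begin{array}{ll}\textit{minimize}&\|X\|_*\\ \textit{subject to}& X=(x_{i-j})\succeq0,\quad x_{k_p}=f_{k_p}\ \ (1\le p\le m).\end{array}\tag{1.3}$$

The order is optimal for $r\ge2$ and $\delta=1/n$, under either uniform law. The sequences $\mathbf 1_{r\mid k}$ and $e^{\mathrm i\pi k/r}\mathbf 1_{r\mid k}$ both have the form (1.1) with positive amplitudes. They differ only at nonzero multiples of $r$, and all $m$ samples miss those lags with probability at least $(1-1/r)^m\ge4^{-m/r}$. Any method with failure probability at most $\delta$ on both therefore needs $m\ge r\log_4(1/2\delta)$.

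At the cost of more logarithms, the guarantee becomes uniform in $M$, tolerates noise, and no longer needs positivity. Index rows and columns by $\mathbb I=\{-\frac{n-1}2,\dots,\frac{n-1}2\}$, and define a fixed taper by

$$s=\frac n{16\log n},\qquad \varphi(t)=n^{-2}\cosh(t/s),\qquad \omega=e^{-\varphi},\qquad D=\operatorname{diag}(\omega(i))_{i\in\mathbb I}. \tag{1.4}$$

**Theorem 1.3.** *Let $n$ be sufficiently large, $1\le r\le n/\log^3n$, and $m\ge Cr\log^5n$. With probability at least $1-1/n$, the following holds simultaneously for every $M$ of the form (1.1), with arbitrary real frequencies and complex amplitudes. Every Toeplitz matrix $X=(x_{i-j})$ with $\|DXD\|_*\le\|DMD\|_*$ satisfies*

$$\frac1n\sum_{|k|\le n/8}|x_k-f_k|^2\le\frac Cm\sum_{p=1}^m|x_{k_p}-f_{k_p}|^2, \tag{1.5}$$

*and $X=M$ if the right side is zero.*

Thus minimizing $\|DXD\|_*$ over Toeplitz completions recovers every such $M$ exactly. If the data have root mean square error at most $\eta$ and the constraints are relaxed accordingly, the root mean square error on the lags $|k|\le n/8$ is $O(\eta)$. For positive semidefinite Toeplitz $X$ we have $\|DXD\|_*=x_0\operatorname{Tr}D^2$. So the same conclusions hold for (1.3), with no taper, for all positive semidefinite $M$ at once.

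To prove Theorem 1.2, we regard each sample as a whole diagonal of an otherwise unstructured matrix. Program (1.3) is unchanged by diagonal scaling, and a suitable scaling makes the leverage $O(r/n)$. The existence of such scalings goes back to Barthe [19] and Forster [20], and weights were used to reduce leverage in matrix completion in [21].

The observed entries are now highly dependent, so the results of [8, 9] do not apply as stated. We instead develop the rejection idea of [5]. Large rows, columns and singular directions of the residual are split off and corrected separately. These parts have exponentially small Frobenius norm, which pays for the longer rounds they need.

For Theorem 1.3, we show that the single taper (1.4) makes every matrix (1.1) nearly incoherent. We then reduce recovery to the restricted isometry property of the discrete Fourier transform.

## 2 Preliminaries

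Matrices are complex, and a star denotes the conjugate transpose. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

For a matrix with compact singular value decomposition $M=U\Sigma V^*$, let $T$ be the space of matrices $AV^*+UB^*$. The projections onto $T$ and its complement are
$$\mathcal P_T(Z)=P_UZ+ZP_V-P_UZP_V,\qquad \mathcal P_\perp(Z)=(I-P_U)Z(I-P_V).$$
The subgradient inequality for the nuclear norm reads

$$\|M+Z\|_*\ge\|M\|_*+\operatorname{Re}\langle UV^*,Z\rangle+\|\mathcal P_\perp Z\|_*. \tag{2.1}$$

### 2.1 Useful Theorems

In the next two theorems, $Z=\sum_pZ_p$ is a sum of independent, mean-zero $d_1\times d_2$ matrices with $\|Z_p\|\le R$. Both $\sum_p\mathbb EZ_pZ_p^*$ and $\sum_p\mathbb EZ_p^*Z_p$ have norm at most $\sigma^2$.

**Theorem 2.1** (Matrix Bernstein [22])**.** *For $x\ge0$,*
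$$\mathbb P[\|Z\|\ge x]\le(d_1+d_2)\exp\left(\frac{-x^2/2}{\sigma^2+Rx/3}\right).$$

The next bound has no dimension factor. Its proof is the intrinsic dimension argument of Minsker [23].

**Theorem 2.2.** *For $0<\lambda\le1/R$ and $x\ge0$, the singular values $\sigma_j$ of $Z$ satisfy*
$$\mathbb E\sum_{j:\,\sigma_j>x}\sigma_j^2\le8\,e^{\lambda^2\sigma^2-\lambda x/2}\,\mathbb E\|Z\|_F^2.$$

*Proof.* Let $H_p$ be the Hermitian dilation of $Z_p$, and put $H=\sum_p H_p$ and $Q=\sum_p\mathbb EH_p^2$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\lambda H_p}\preceq\lambda^2\mathbb EH_p^2$. The inequality $\mathbb E\operatorname{Tr}e^{\lambda H}\le\operatorname{Tr}\exp(\sum_p\log\mathbb Ee^{\lambda H_p})$ from [22] then gives
$$2\,\mathbb E\sum_j(\cosh\lambda\sigma_j-1)\le\operatorname{Tr}(e^{\lambda^2Q}-I)\le\lambda^2e^{\lambda^2\sigma^2}\operatorname{Tr}Q.$$
Finally, $\operatorname{Tr}Q=2\mathbb E\|Z\|_F^2$, and $\cosh u-1\ge u^2e^{u/2}/8$ for $u\ge0$. □

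**Theorem 2.3** (Haviv and Regev [24])**.** *For sufficiently large $S\le N$ there is $m_0\le CS\log^2S\log N$ with the following property. Let $A$ consist of $m_0$ independent uniform rows of the unitary $N\times N$ Fourier matrix, multiplied by $\sqrt{N/m_0}$. With probability at least $1-e^{-c\log N\log S}$, every $S$-sparse vector satisfies $\frac12\|v\|^2\le\|Av\|^2\le2\|v\|^2$.*

## 3 Setup

A *matching* is a set of positions with at most one in each row and each column. A diagonal is a matching. Sections 3 to 5 prove the following theorem, which uses no Toeplitz structure.

**Theorem 3.1.** *Let $M$ be an $n\times n$ matrix of rank $r\ge1$ and leverage at most $\ell$. Let $\pi$ be a random matching that contains each position with probability at least $q$. Observe $M$ on $m$ independent copies of $\pi$, where*
$$m\ge C\,\frac\ell q\,\log\frac2{q\delta}.$$
*With probability at least $1-\delta$, the matrix $M$ is the unique completion of least nuclear norm.*

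When $\pi$ is a single uniform position, this is the theorem of [8, 9]. We need the case in which one random choice reveals up to $n$ entries.

Put $q_{ij}=\mathbb P[(i,j)\in\pi]$ and define the sampling operator
$$\mathcal R_\pi(Z)_{ij}=q_{ij}^{-1}\mathbf 1_{(i,j)\in\pi}Z_{ij}.$$
Its expectation is the identity. Set
$$\rho=\ell/q,\qquad L=\lceil\log(2/q\delta)\rceil,\qquad K=\lceil C_1\rho\rceil,$$
where $C_1$ is a large absolute constant. A matching meets each row at most once, so $n\le1/q\le e^L/2$. Also $\rho\ge1$, because $\ell\ge r/n$. We use $10L$ *blocks* of $K$ samples each. Further samples only add constraints that $M$ satisfies.

We will construct $Y$, supported on the observed positions, such that

$$\|\mathcal P_T(Y)-UV^*\|_F\le\tfrac14\sqrt{q/2}, \tag{3.1}$$
$$\|\mathcal P_\perp(Y)\|\le\tfrac14. \tag{3.2}$$

Appendix A deduces Theorem 3.1 from these conditions.

## 4 Constructing a Dual Certificate

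We store the residual as a sum of *pieces*. A piece is a triple $z=(A_1,A_2,A_3)$ of matrices of sizes $n\times r$, $n\times r$ and $r\times r$. It represents
$$W(z)=A_1V^*+UA_2^*-UA_3V^*\in T.$$
Its *size* $|z|$ is the least $\nu$ such that all three matrices have spectral norm at most $\nu$, and all rows of $A_1$ and $A_2$ have norm at most $\nu\sqrt\ell$. We also put $\|z\|_F^2=\sum_j\|A_j\|_F^2$, so that $\|W(z)\|_F\le\sqrt3\|z\|_F$.

Let $\varepsilon=1/32$. The following theorem describes one round and is proved in Section 5.

**Theorem 4.1.** *Fix a piece $z$ with $|z|\le\nu$ and an integer $1\le\tau\le10L$. Let $Y_z$ be the average of $\mathcal R_\pi(W(z))$ over $\tau$ blocks of samples. Then*

$$\mathbb P\left[\|Y_z-W(z)\|>\tfrac18\nu(L/\tau)^2\right]\le e^{-10L}. \tag{4.1}$$

*Moreover, these samples determine pieces $z_0,z_1,\dots$, finitely many of them nonzero, such that $W(z)-\mathcal P_T(Y_z)=\sum_bW(z_b)$ and*

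$$|z_0|\le\varepsilon\nu,\qquad \mathbb E\|z_0\|_F\le\varepsilon\|z\|_F, \tag{4.2}$$
$$|z_b|\le2^{b+1}\varepsilon\nu,\qquad \mathbb E\|z_b\|_F\le\varepsilon e^{-3\cdot2^b\tau}\|z\|_F\quad(b\ge1). \tag{4.3}$$

Here $z_0$ is the accepted part of the new residual, and the other pieces are the rejected parts.

We arrange the rounds in a tree. Each piece has a label $(\nu,\tau,t)$, consisting of a size bound, a length and a start time. The root is $(U,0,0)$, with label $(1,L,0)$. If $t+\tau\le10L$, the piece is *played*: we apply Theorem 4.1 to it using blocks $t+1,\dots,t+\tau$. Its children receive the labels
$$z_0:\ (\varepsilon\nu,\ \lceil\tau/2\rceil,\ t+\tau),\qquad z_b:\ (2^{b+1}\varepsilon\nu,\ 2^b\tau,\ t+\tau).$$
If $t+\tau>10L$, the piece is left unplayed.

The labels are deterministic, and a piece depends only on blocks $1,\dots,t$. Theorem 4.1 therefore applies to each played piece conditionally on those blocks. Different branches use the same blocks, but we will need no independence between branches.

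Let $Y$ be the sum of $Y_z$ over all played pieces. Telescoping gives

$$UV^*-\mathcal P_T(Y)=\sum_{z\text{ unplayed}}W(z). \tag{4.4}$$

**Theorem 4.2.** *Condition (3.2) holds with probability at least $1-e^{-2L}$.*

*Proof.* The children of a piece have distinct lengths. A played piece is thus identified by the sequence of lengths on its path from the root, and this sequence sums to at most $10L$. There are fewer than $2^{10L}$ such sequences. By (4.1), with probability at least $1-e^{-2L}$ every played piece satisfies
$$\|\mathcal P_\perp(Y_z)\|\le\|Y_z-W(z)\|\le\tfrac18\nu(L/\tau)^2.$$
Give each piece the weight $\nu(L/\tau)^2$. The total weight of its children is at most its own weight times
$$4\varepsilon+\sum_{b\ge1}2^{b+1}\varepsilon\,4^{-b}=6\varepsilon\le\tfrac12.$$
The root has weight $1$, so the whole tree has weight at most $2$. □

**Theorem 4.3.** *Condition (3.1) holds with probability at least $1-e^{-2L}$.*

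*Proof.* Give each piece the potential $\|z\|_Fe^{t+2\tau}$. The exponent $t+2\tau$ increases by at most $1$ on passing to $z_0$, and by at most $2\cdot2^b\tau$ on passing to $z_b$. By (4.2) and (4.3), the conditional expectation of the children's total potential is at most the parent's potential times
$$\varepsilon\Big(e+\sum_{b\ge1}e^{-2^b\tau}\Big)\le\tfrac12.$$
The expected potential of the whole tree is therefore at most $2\sqrt r\,e^{2L}$.

Unplayed pieces have $t+2\tau>10L$, so the sum of their Frobenius norms has expectation at most $2\sqrt r\,e^{-8L}$. By Markov's inequality, with probability at least $1-e^{-2L}$ the matrix (4.4) has Frobenius norm at most $2\sqrt{3r}\,e^{-6L}$. This implies (3.1), since $\sqrt{r/q}\le e^L/2$ and $L\ge1$. □

## 5 Proof of Theorem 4.1

*Proof.* Write $W=W(z)$. Every row of $U$ and $V$ has norm at most $\sqrt\ell$. Hence the entries of $W$ are at most $3\ell\nu$ in modulus, and its rows and columns have norm at most $3\sqrt\ell\,\nu$.

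Consider one sample, $G=\mathcal R_\pi(W)$. Since $\pi$ is a matching, $GG^*$ and $G^*G$ are diagonal. It follows that

$$\|G\|\le3\rho\nu,\qquad\|\mathbb EGG^*\|\le9\rho\nu^2,\qquad\|\mathbb EG^*G\|\le9\rho\nu^2. \tag{5.1}$$

The same bounds hold for $GV$, $G^*U$ and $U^*GV$. Each row of $GV$ is a single entry of $G$ times a row of $V$, and likewise for $G^*U$. So the bounds also hold for each row of these two matrices, divided by $\sqrt\ell$. For the same reason,
$$\mathbb E\|GV\|_F^2\le\rho\|W\|_F^2,\qquad\mathbb E\|G^*U\|_F^2\le\rho\|W\|_F^2.$$
In addition, $\|U^*GV\|_F\le\|GV\|_F$.

Center any of these matrices and average over $\tau K$ samples. The result meets the hypotheses of Section 2.1 with
$$R=\frac{6\nu}{C_1\tau},\qquad\sigma^2=\frac{9\nu^2}{C_1\tau}.$$
Since $L/\tau\ge1/10$, Theorem 2.1 bounds the probability in (4.1) by $2ne^{-cC_1L}$. This is at most $e^{-10L}$ when $C_1$ is large.

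Now put $Z=W-Y_z$ and $z'=(ZV,\ Z^*U,\ U^*ZV)$. Then

$$W(z')=\mathcal P_T(Z)=W-\mathcal P_T(Y_z),\qquad\mathbb E\|z'\|_F^2\le9\|z\|_F^2/C_1. \tag{5.2}$$

For $b\ge0$, we truncate $z'$ at the level $x_b=2^b\varepsilon\nu$. For each component $A$ of $z'$, let $\Pi$ be the spectral projection of $A^*A$ for the interval $[0,x_b^2]$. For the first two components, let $E$ be the coordinate projection onto the rows of $A$ whose norm is at most $x_b\sqrt\ell$. For the third, let $E=I$. Replacing each $A$ by $EA\Pi$ gives a piece $z^{(b)}$ of size at most $x_b$.

The part removed from a component satisfies
$$\|A-EA\Pi\|_F^2\le\|(I-E)A\|_F^2+\|A(I-\Pi)\|_F^2.$$
Take $\lambda=1000\tau/\nu$. If $C_1\ge10^7$, then $\lambda R\le1$, $\lambda^2\sigma^2\le\tau$ and $\lambda x_b/2\ge15\cdot2^b\tau$. We bound the second term by applying Theorem 2.2 to $A$. We bound the first by applying it to each rescaled row of $A$ and summing. This gives

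$$\mathbb E\|z'-z^{(b)}\|_F^2\le16\,e^{-12\cdot2^b\tau}\,\mathbb E\|z'\|_F^2. \tag{5.3}$$

Define $z_0=z^{(0)}$ and $z_b=z^{(b)}-z^{(b-1)}$ for $b\ge1$. These pieces sum to $z'$, because $z^{(b)}=z'$ for large $b$, and they obey the stated size bounds. We have $\|z_0\|_F\le\|z'\|_F$, so (5.2) gives (4.2). For $b\ge1$, equations (5.2) and (5.3) give
$$\mathbb E\|z_b\|_F\le24\,C_1^{-1/2}e^{-3\cdot2^b\tau}\|z\|_F,$$
which proves (4.3). □

## 6 Proof of Theorem 1.2

*Proof.* In this section the indices are $0,\dots,n-1$. Let $g=\lfloor n/2r\rfloor\ge2$ and $N=gr$. Write $M'$ for the leading $N\times N$ block of $M$. Its column space is that of the Vandermonde matrix $(e^{\mathrm ij\theta_a})$, whose rows we denote by $v_j^*$. Any $r$ consecutive rows are independent, so the rows split into $g$ disjoint bases.

We first find a scaling with small leverage. For $u\in\mathbb R^N$, let
$$\Phi(u)=\log\det\Big(\sum_je^{u_j}v_jv_j^*\Big)-\frac1g\sum_ju_j.$$
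For each of the $g$ bases $B$, the log determinant is at least $\sum_{j\in B}u_j$ plus a constant independent of $u$. Averaging over the bases shows that $\Phi$ is bounded below. Therefore $\Phi(u)+g^{-1}\sqrt{1+\|u\|^2}$ has a minimizer, and there $\|\nabla\Phi\|\le1/g$.

At this point, put $D_0=\operatorname{diag}(e^{u_j/2})$. The $j$th partial derivative of the log determinant is the $j$th diagonal entry of the projection onto the column space of $D_0M'D_0$. Hence
$$\ell(D_0M'D_0)\le2/g\le8r/n.$$

A sampled lag reveals a diagonal of $D_0M'D_0$, which is empty if the lag is too large. By (1.2), this matching contains each position with probability at least $q=1/2n$. By Theorem 3.1, $Cr\log(n/\delta)$ samples make $D_0M'D_0$ the unique completion of least nuclear norm, with probability at least $1-\delta$.

On this event, let $X$ be feasible for (1.3) with $\|X\|_*\le\|M\|_*$. Then $x_0\le f_0$, so its leading block $X'$ satisfies
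$$\|D_0X'D_0\|_*=x_0\operatorname{Tr}D_0^2\le f_0\operatorname{Tr}D_0^2=\|D_0M'D_0\|_*.$$
Thus $X'=M'$.

Finally, let $\alpha$ be the coefficient vector of the polynomial $\prod_a(w-e^{-\mathrm i\theta_a})$, padded with zeros. Then $M\alpha=0$. Since $N\ge r+1$, we get $\alpha^*X\alpha=0$, and positivity gives $X\alpha=0$. So $x$ and $f$ satisfy the same recurrence $\sum_{j=0}^r\alpha_jx_{k-j}=0$, with $\alpha_0\ne0$ and the same initial values. Hence $X=M$. □

## 7 Proof of Theorem 1.3

The scaling in Section 6 depends on $M$. We first show that the fixed taper (1.4) is almost as good. Windows for sums of close frequencies appear in [16], and leverage bounds under Gaussian and Laplace weights appear in [25].

**Theorem 7.1.** *For $n$ and $r$ as in Theorem 1.3, every $M$ of the form (1.1) satisfies $\ell(DMD)\le Cr\log^2n/n$.*

*Proof.* A vector in the column or row space of $DMD$ is the restriction to $\mathbb I$ of $g=\omega f$, where $f(t)=\sum_ac_ae^{\mathrm i\theta_at}$ for some coefficients $c_a$. Normalize this restriction to have norm $1$. We must bound $|g(t)|^2$. Sums over $t$ below run over the whole lattice $\mathbb I+\mathbb Z$.

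The recurrence of order $r$ satisfied by $f$ gives $|f(t)|\le2^{r|t|}\max_{|u|\le r}|f(u)|$, with $u$ in the lattice. Also, $\omega\ge1/e$ on $[-r,r]$, and $\varphi(t)\ge n^5|t|$ for $|t|\ge n/2$. The part of $g$ outside $\mathbb I$ is therefore negligible, and
$$\|g\|_2\le2,\qquad\|g\|_1\le2\sqrt n.$$

Let $\beta=100\log n/s$. Call a point $\xi$ of the circle *bad* if, for some $j\ge1$, the open arc of radius $j\beta$ about $\xi$ contains at least $j$ of the frequencies. By the Vitali covering lemma, the bad points have measure at most $6r\beta$. We claim that at every other point,

$$\Big|\sum_tg(t)e^{-\mathrm i\xi t}\Big|\le n^{-2}\|g\|_1. \tag{7.1}$$

Given the claim, Fourier inversion and Cauchy–Schwarz on the bad set give $|g(t)|\le\sqrt{r\beta}\,\|g\|_2+n^{-2}\|g\|_1$. This proves the theorem.

To prove (7.1), modulate $f$ so that $\xi=0$, and take the frequencies in $(0,2\pi)$. Order them so that $\theta_a$ is at distance at least $a\beta$ from $2\pi\mathbb Z$. Put
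$$y(z)=e^{\mathrm iz}-1,\qquad y_a=y(\theta_a),\qquad P(y)=\prod_a(1-y/y_a).$$
Since $|y_a|\ge2a\beta/\pi$, we have $\gamma:=\sum_a|y_a|^{-1}\le s/50$. Comparing the coefficients of $P$ with those of $e^{\gamma y}$ gives
$$|P^{(j)}(y)|\le\gamma^je^{\gamma|y|}.$$

Write $P[y,w]=(P(y)-P(w))/(y-w)$, a polynomial in both variables, and let $\nabla f(t)=f(t+1)-f(t)$. Define the entire functions
$$\widehat\omega(z)=\sum_t\omega(t)e^{\mathrm izt},\qquad F(z)=\frac{\sum_t\omega(t)^2e^{-\mathrm izt}\,\big(P[y(z),\nabla]f\big)(t)}{\sum_t\omega(t)^2}.$$
The operator $P[y_a,\nabla]$ annihilates every term of $f$ except the $a$th, so $F(\theta_a)=c_aP'(y_a)$. The residue theorem now gives

$$\sum_tg(t)=\sum_ac_a\widehat\omega(\theta_a)=\frac1{2\pi\mathrm i}\oint\frac{\widehat\omega(z)F(z)y'(z)}{P(y(z))}\,dz. \tag{7.2}$$

The contour is the boundary of the rectangle $\beta/2\le\operatorname{Re}z\le2\pi-\beta/2$, $|\operatorname{Im}z|\le1/n$. For $z$ on the contour, let $d\ge\beta/2$ be the distance from $\operatorname{Re}z$ to $2\pi\mathbb Z$. Then $y=y(z)$ satisfies $|y|\le2d$. We bound the factors in turn.

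*The factor $\widehat\omega$.* We have $|\omega(t\pm\mathrm is)|=\omega(t)^{\cos1}\le\omega(t)^{1/2}$. Apply Poisson summation and shift each integral to the line $\operatorname{Im}t=\pm s$. This yields $|\widehat\omega(z)|\le Cne^{-sd}$.

*The factor $1/P$.* The terms of $P$ with $|y_a|\ge2|y|$ have product at least $e^{-2\gamma|y|}$ in modulus. There are at most $7d/\beta$ other terms. Each has modulus at least $n^{-2}$, because the contour stays at distance at least $1/n$ from the frequencies. Hence $1/|P(y)|\le e^{0.22sd}$.

*The factor $F$.* Let $\widetilde\nabla h(t)=h(t-1)-h(t)$. Summation by parts and Taylor's formula turn the numerator of $F$ into
$$\sum_tf(t)e^{-\mathrm izt}\sum_{j=0}^{r-1}\frac{P^{(j+1)}(y)}{(j+1)!}\,e^{\mathrm izj}\,\widetilde\nabla^j(\omega^2)(t).$$
For complex $t'$ within $s/10$ of $t$, we have $\operatorname{Re}\varphi(t')\ge\frac34\varphi(t)$. Since $r\le s/20$, Cauchy's estimate on discs of radius $s/20$ gives
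$$|\widetilde\nabla^j(\omega^2)(t)|\le\sup_{[t-j,t]}|(\omega^2)^{(j)}|\le j!\,(20/s)^j\,\omega(t)^{3/2}.$$
The inner sum is thus at most $\gamma e^{\gamma|y|}\omega(t)^{3/2}\sum_j(40\gamma/s)^j$, and $40\gamma/s\le4/5$. Also $\omega(t)^{1/2}e^{|t|/n}\le C$ and $\sum_t\omega(t)^2\ge cn$. Hence $|F(z)|\le Ce^{0.04sd}\|g\|_1$.

The integrand in (7.2) is therefore at most $Cne^{-sd/2}\|g\|_1$. Since $sd\ge50\log n$, this proves (7.1). □

We next isolate the one property of the sample that is needed. For a finitely supported sequence $y$, put
$$\|y\|_A=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_ky_ke^{\mathrm ik\theta}\Big|\,d\theta,\qquad\|y\|_\Omega^2=\frac nm\sum_{p=1}^m|y_{k_p}|^2.$$

**Theorem 7.2.** *Let $n$ be sufficiently large, $\log^2n\le S\le n$, and $m\ge CS\log^3n$. With probability at least $1-1/n$, every $y$ supported on $|k|\le n/2$ satisfies*

$$\|y\|_2\le C\sqrt{n/S}\,\|y\|_A+C\|y\|_\Omega. \tag{7.3}$$

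*Proof.* There are $N\in\{n,n+1\}$ lags with $|k|\le n/2$. By (1.2), each sample can be generated so that, with probability at least $1/2$, it is a uniform draw from these lags. At least $m/4$ samples are of this kind, except with probability $e^{-m/8}$. From them, form $\lfloor m/4m_0\rfloor$ groups of the size $m_0$ in Theorem 2.3. By Markov's inequality, at least half of the groups satisfy that theorem, except with probability $o(1/n)$.

Let $A$ be the matrix of such a group. Split any vector $v$ into $S$-sparse parts $v_0,v_1,\dots$ in order of decreasing modulus. Then $\sum_{j\ge1}\|v_j\|\le\|v\|_1/\sqrt S$, and hence
$$\|v\|\le C\|v\|_1/\sqrt S+C\|Av\|.$$
Apply this to the vector $v$ whose Fourier transform is $(y_ke^{\mathrm ik\theta})_k$, and average over $\theta$. The average of $\|v\|_1$ is $\sqrt N\|y\|_A$. The quantity $\|Av\|$ does not depend on $\theta$, and it is at most $C\|y\|_\Omega$ for at least one of the good groups. □

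The rest of the argument is deterministic.

**Theorem 7.3.** *Assume (7.3). There is a norm $\Lambda$ on sequences $(h_k)_{|k|<n}$ such that, for $Z=D(h_{i-j})D$,*

$$\sum_i\|Z^*e_i\|+\sum_j\|Ze_j\|\le C\Lambda(h), \tag{7.4}$$
$$n\Big(\sum_{|k|\le n/8}|h_k|^2\Big)^{1/2}\le C\Lambda(h), \tag{7.5}$$
$$\Lambda(h)\le C\sqrt{n/S}\,\|Z\|_*+Cn\|h\|_\Omega. \tag{7.6}$$

*Proof.* The positions on diagonal $k$ are $(i,j)=(u+k/2,\,u-k/2)$, and there
$$\varphi(i)+\varphi(j)=2\varphi(k/2)+\psi_k(u),\qquad\psi_k(u)=2\varphi(k/2)\big(\cosh(u/s)-1\big).$$
Let $\zeta_k$ be the entry of $Z$ at a central position of this diagonal, where $|u|\le1/2$. It is a largest entry on the diagonal. Define the width $w_k>0$ by $\psi_k(w_k)=1$. Implicit differentiation shows that $w_k$ is $\frac12$-Lipschitz in $k$.

Partition the lags from left to right into intervals $J$. An interval that starts at $k$ has $|J|=\max\{1,\lfloor w_k/4\rfloor\}$ elements. Then $w_l\le9|J|$ for every $l\in J$. If $|J|\ge2$, then $w_k\ge8$, so $\varphi(k/2)\le s^2/64$. In that case $\varphi(|k|/2+w_k)\le1+2\varphi(k/2)\le n^2/2$, which gives

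$$|k|/2+w_k\le n/4. \tag{7.7}$$

In particular, the intervals near both ends are singletons. Define
$$\Lambda(h)=\sum_J|J|\,\|\zeta_J\|_2.$$

*Proof of (7.4).* Let $J$ start at $k$, and let $l\in J$. Convexity of $\psi_l$ gives
$$|Z_{i,i-l}|\le C|\zeta_l|\exp\big(-|i-k/2|/(9|J|)\big).$$
The diagonals in $J$ therefore contribute at most $C|J|\,\|\zeta_J\|_2$ to the sum of the row norms. The columns are treated in the same way.

*Proof of (7.5).* For $|l|\le n/8$ we have $\varphi(l/2)\le1/n$. Hence $w_l\ge n/16$ and $|\zeta_l|\ge c|h_l|$. Every interval containing such a lag thus has length at least $cn$, and (7.5) follows.

*Proof of (7.6).* Let $J$ start at $k$. Let $Z^J$ be the square submatrix of $Z$ of side $2|J|-1$ centered at the position of $\zeta_k$. We claim that

$$|J|\,\|\zeta_J\|_2\le C\sqrt{n/S}\,\|Z^J\|_*+C|J|\,\|h\|_\Omega. \tag{7.8}$$

This is immediate if $|J|=1$. Otherwise, (7.7) shows that the submatrix lies within $Z$ and meets only lags of modulus at most $n/2$.

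On $[k/2-w_k,\,k/2+w_k]$, the function $\varphi$ exceeds its tangent line at $k/2$ by an amount between $0$ and $1$. Apply this to $\varphi(i)$ and to $\varphi(j)=\varphi(-j)$. On the submatrix we obtain
$$Z_{ij}=\alpha_i\alpha_j'\,\widetilde h_{i-j},\qquad\widetilde h_l=h_l\exp\big(-2\varphi(k/2)-\varphi'(k/2)(l-k)\big),$$
with $\alpha_i,\alpha_j'\in[1/e,1]$. The Toeplitz block $(\widetilde h_{i-j})$ therefore has nuclear norm at most $e^2\|Z^J\|_*$. On its lags, $|\zeta_l|\le|\widetilde h_l|$ by convexity of $\varphi$, and $|\widetilde h_l|\le e^2|h_l|$ because $\omega\le1$.

The diagonal sums of this block are
$$y_l=\big(2|J|-1-|l-k|\big)_+\,\widetilde h_l.$$
For any matrix, the $A$-norm of the diagonal sums is at most the nuclear norm. For rank one this is Cauchy–Schwarz, and the general case follows from the singular value decomposition. Thus
$$\|y\|_A\le e^2\|Z^J\|_*,\qquad\|y\|_2\ge|J|\,\|\zeta_J\|_2,\qquad\|y\|_\Omega\le C|J|\,\|h\|_\Omega.$$
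Now (7.3) proves (7.8).

Suppose that the submatrices for $J$ and $J'$ share a row or a column. Their first lags then differ by at most $2(|J|+|J'|)$, and the Lipschitz bound on $w_k$ gives $|J|\le3|J'|$ and $|J'|\le3|J|$. The intervals are disjoint, so each row and column belongs to a bounded number of submatrices. Applying Cauchy–Schwarz to each rank-one term of $Z$ gives $\sum_J\|Z^J\|_*\le C\|Z\|_*$. Summing (7.8) over $J$ proves (7.6). □

*Proof of Theorem 1.3.* Take $S=\lceil C_2r\log^2n\rceil$ for a large constant $C_2$, and suppose that (7.3) holds. This event does not depend on $M$.

Let $h=x-f$ and $Z=D(X-M)D$. Let $U$, $V$ and $\ell$ refer to $DMD$. By (2.1), the hypothesis on $X$ gives $\|\mathcal P_\perp Z\|_*\le\|P_UZ\|_*$. Expanding $P_UZ$ over the rows of $Z$, and $ZP_V$ over its columns, we get from (7.4)
$$\|Z\|_*\le2\|P_UZ\|_*+\|ZP_V\|_*\le C\sqrt\ell\,\Lambda(h).$$
By Theorem 7.1, $\ell n/S\le C/C_2$. For large $C_2$, the first term on the right of (7.6) is therefore at most $\Lambda(h)/2$. Hence $\Lambda(h)\le Cn\|h\|_\Omega$. Together with (7.5), this proves (1.5). If $\|h\|_\Omega=0$, then $\Lambda(h)=0$, so $X=M$. □

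## 8 Discussion

Positivity makes the algorithm invariant under diagonal scaling. The proof can then use the best scaling for each matrix without the algorithm having to find it. Without positivity, the fixed taper costs a factor $\log^2n$ in leverage. For one fixed signal and uniformly drawn lags, Theorems 3.1 and 7.1 give exact recovery from $O(r\log^3n)$ samples with arbitrary complex amplitudes. We do not know whether $O(r\log n)$ suffices in that case, and we do not claim that the exponent $5$ in Theorem 1.3 is sharp.

The noise bound (1.5) concerns the signal on the central lags. No comparable bound can hold for the individual amplitudes, since nearly equal frequencies are indistinguishable under small noise.

The rejection scheme of Section 4 uses only that a sample meets each row and column at most once. It may therefore be useful for other structured matrices, including multilevel Toeplitz matrices.

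## A Proof that the certificate implies uniqueness

We finish the proof of Theorem 3.1 by the argument of [3, 4].

Every $W\in T$ can be written as $AV^*+UB^*$ with $\|A\|_F^2+\|B\|_F^2=\|W\|_F^2$. A matching uses each row of $A$ and of $B$ at most once, so
$$\sum_{(i,j)\in\pi}|W_{ij}|^2\le2\ell\|W\|_F^2.$$
Thus $\mathcal P_T\mathcal R_\pi\mathcal P_T$ is a positive operator on $T$, with norm at most $2\rho$ and mean equal to the identity. Its variance is at most $2\rho$.

Let $\mathcal R$ be the average of all $10LK$ sampling operators. By Theorem 2.1, with probability at least $1-e^{-2L}$ we have $\mathcal P_T\mathcal R\mathcal P_T\succeq\frac12\mathcal P_T$. This event and conditions (3.1) and (3.2) hold together with probability at least $1-3e^{-2L}\ge1-\delta$.

Suppose that $Z$ vanishes on the observed positions. Then $\mathcal P_TZ=-\mathcal P_\perp Z$ at those positions. Since $\|\mathcal R\|\le1/q$,

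$$\tfrac12\|\mathcal P_TZ\|_F^2\le\langle\mathcal P_TZ,\mathcal R\mathcal P_TZ\rangle=\langle\mathcal P_\perp Z,\mathcal R\mathcal P_\perp Z\rangle\le q^{-1}\|\mathcal P_\perp Z\|_F^2. \tag{A.1}$$

Because $\langle Y,Z\rangle=0$, equations (2.1), (3.1), (3.2) and (A.1) give
$$\begin{aligned}\|M+Z\|_*-\|M\|_*&\ge\operatorname{Re}\langle UV^*-\mathcal P_TY,\mathcal P_TZ\rangle-\operatorname{Re}\langle\mathcal P_\perp Y,\mathcal P_\perp Z\rangle+\|\mathcal P_\perp Z\|_*\\&\ge\tfrac12\|\mathcal P_\perp Z\|_*.\end{aligned}$$
By (A.1), the last expression is positive unless $Z=0$. So $M$ is the unique minimizer. □
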